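\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{myDef}[thm]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\op}{\texttt{[}}
\newcommand{\cl}{\texttt{]}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\ar}[1]{\xrightarrow{\,#1\,}}

\title{Weighted automata are compact over every field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaznatcheev and Panangaden proved an exponential gap between weighted automata over $\Z_2$ and non-deterministic finite automata (NFAs). We extend this gap to every field and find its exact exponential rate. We give binary languages whose characteristic functions have integer-weighted automata of size $n$, but whose NFAs need $2^{n/2-2}$ states. Outside characteristic two this is optimal up to a factor of $O(\sqrt n)$. In characteristic two the worst case is exactly $2^n-1$. Finally, we show that over every field an exponential gap remains when the NFA may move its head in both directions.
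\end{abstract}

\section{Introduction}

A weighted automaton (WA) over a field $\F$ recognizes a language if it outputs $1$ on the words of the language and $0$ on all other words. WAs can be learned efficiently from queries~\cite{BBBKV,KP}, so it is natural to ask how their size compares with that of non-deterministic finite automata (NFAs). Let $N_\F(n)$ be the number of NFA states needed in the worst case for a language recognized by a WA of size $n$ over $\F$.

The main theorem of Kaznatcheev and Panangaden~\cite{KP} is that $N_{\Z_2}(n)$ is exponential. Their proof gives $N_{\Z_2}(n)\ge 2^{n/2-3}$. Angluin, Antonopoulos and Fisman~\cite{AAF} obtained an exponential gap over $\Z_2$ from shift register sequences, for those $n$ where $2^n-1$ is prime. Both arguments rely on arithmetic modulo two.

Over $\mathbb{Q}$, these recognizers are the image-binary automata of Kiefer and Widdershoven~\cite{KWid}, who proved $N_{\mathbb{Q}}(n)\le 2^n$. Their abstract mentions an exponential gap, but the lower bound proved there (Proposition~15) is superpolynomial. It comes from Raskin's bound for complementing unambiguous automata~\cite{Ras}. Later work on complementation~\cite{GKY,ABLV} raises it to $n^{\Omega(\log n)}$, the best published bound that we know of.

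In this paper, we determine the rate of growth for all fields:
\begin{align}
N_\F(n)&=2^n-1 &&\text{if } \operatorname{char}\F=2,\label{eq:two}\\
2^{n/2-2}\le N_\F(n)&\le\sqrt{n+1}\;2^{n/2} &&\text{otherwise.}\label{eq:other}
\end{align}
Theorem~\ref{thm:sep} gives the lower bound in~\eqref{eq:other}, with one family of binary languages that serves all fields at once. The rectangle covers used in~\cite{KP} cannot prove it, because the ones of a Boolean matrix of rational rank $n$ can always be covered by $2^{O(\sqrt n\log n)}$ rectangles~\cite{Lov}. We use a nested pumping argument instead. Theorem~\ref{thm:upper} gives the upper bound in~\eqref{eq:other}, and Theorem~\ref{thm:two} gives~\eqref{eq:two}.

In Section~\ref{sec:twoway}, we strengthen the separation in a second way. Theorem~\ref{thm:twoway} shows that WAs over any field can be exponentially smaller than \emph{two-way} NFAs, again on a binary alphabet. Its proof builds on the recurrent classes that OpenAI~\cite{OAI} used to study two-way complementation.

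\section{Formal background}

\subsection{Finite state automata}

\begin{myDef}
A WA of size $n$ consists of vectors $\alpha,\omega\in\F^n$ and a matrix $M^\sigma\in\F^{n\times n}$ for each letter $\sigma$. Its output on $w=\sigma_1\cdots\sigma_m$ is $\alpha^TM^w\omega$, where $M^w=M^{\sigma_1}\cdots M^{\sigma_m}$. It \emph{recognizes} $L$ if this output is $1$ for $w\in L$ and $0$ for $w\notin L$.
\end{myDef}

We will describe a WA as a list of $n$ registers that each letter updates linearly and simultaneously. An \emph{integer WA} is defined in the same way over $\Z$. If it recognizes $L$, then its image in any field also recognizes $L$.

The size of an NFA is its number of states, and several start states are allowed. A two-way NFA (2NFA) reads its input between end-markers, starting at the left one. It may move left, move right or stay, and it accepts if some computation reaches a final state.

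\subsection{Tools from linear algebra}

\begin{lem}\label{lem:cube}
Let $Y$ span the dual of a finite-dimensional space $V$. An affine subspace of $V$ of dimension $k$ has at most $2^k$ points at which all members of $Y$ take values in $\{0,1\}$.
\end{lem}

\begin{proof}
Some $k$ members of $Y$ form a coordinate system on the subspace.
\end{proof}

\begin{myDef}
Let $\dim V=n$. A \emph{binary pair} of dimension $n$ consists of spanning sets $X\subseteq V$ and $Y\subseteq V^*$ with $y(x)\in\{0,1\}$ for all $x\in X$ and $y\in Y$.
\end{myDef}

Kupavskii and Weltge~\cite{KW} proved the next bound over $\mathbb{R}$. We also need it in odd characteristic. We start as they do, by splitting $X$ with one member of $Y$, and then replace their extremal choice of that member by a second use of the induction hypothesis.

\begin{prop}\label{prop:pair}
If $\operatorname{char}\F\ne2$, every binary pair of dimension $n$ has $|X||Y|\le(n+1)2^n$.
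\end{prop}

\begin{proof}
We use induction on $n$ and may assume $0\in X$. If $|X|\le2$ then $|X|=n+1$, and Lemma~\ref{lem:cube} suffices.

Otherwise pick a nonzero $y_0\in Y$ and let $X_i=\{x\in X: y_0(x)=i\}$. For any $x_0\in X$, replacing each $x$ by $x-x_0$ and each $y$ by $(-1)^{y(x_0)}y$ gives a binary pair with the same cardinalities. Taking $x_0$ in the larger part, we may assume $|X_0|\ge|X_1|\ge1$. Let $U$ be the span of $X_0$, let $r=\dim U$, and let $c=n-r$. Both $r$ and $c$ lie between $1$ and $n-1$.

Group the members of $Y$ by their restriction to $U$. If there are $t$ groups, induction gives $|X_0|t\le(r+1)2^r$. Each group $C$ lies in a coset of $U^\perp$, so $|C|\le2^c$. Hence
\[
|X||C|\le|X_0|2^c+|X_1|(2|C|-2^c).
\]
Call $C$ \emph{heavy} if $|C|>2^{c-1}$. Summing over the groups,
\begin{equation}\label{eq:heavy}
|X||Y|\le(r+1)2^n+|X_1|\sum_{C\text{ heavy}}(2|C|-2^c).
\end{equation}
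By Lemma~\ref{lem:cube}, a heavy group affinely spans its coset.

Divide $X_1$ into its $m\ge1$ nonempty intersections with cosets of $U$, which we call \emph{fibres}. Members of a heavy group $C$ are constant on each fibre. Indeed, suppose that $y(x')-y(x)=1$ for some $y\in C$ and some $x,x'$ in one fibre. Then this holds for all $y\in C$. Since $1\ne-1$, it forces $y(x)=0$ for all $y\in C$. As $x\notin U$, this confines $C$ to a hyperplane of its coset, a contradiction.

Let the differences within fibres span a subspace of $U$ of dimension $k$. Members of heavy groups vanish on this subspace. Lemma~\ref{lem:cube} now shows that $|X_1|\le m2^k$ and that at most $2^{r-k}$ groups are heavy.

Fix a heavy group $C$ and some $y\in C$. The sets
\[
\{0\}\cup\{(-1)^{y(x)}x+U: x\in X_1\}\subseteq V/U
\qquad\text{and}\qquad C-y\subseteq U^\perp
\]
form a binary pair of dimension $c$. The first has $m+1$ elements, since applying $y_0$ recovers the sign. By induction, $(m+1)|C|\le(c+1)2^c$, and so
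\[
m(2|C|-2^c)=(m+1)|C|-2^c-(m-1)(2^c-|C|)\le c2^c.
\]
The last term of~\eqref{eq:heavy} is therefore at most $2^k2^{r-k}c2^c=c2^n$, as required.
\end{proof}

\section{Size of NFAs and WAs}

\subsection{Integer WAs are exponentially more compact than NFAs}

\begin{thm}\label{thm:sep}
For every $d\ge1$, there is a binary language $L_d$ that is recognized by an integer WA of size $2d+3$ with weights in $\{-1,0,1\}$, and such that every NFA for $L_d$ or for its complement has at least $2^d$ states.
\end{thm}

Taking $d=\lfloor(n-3)/2\rfloor$ gives the lower bound in~\eqref{eq:other}, which is trivial for $1\le n\le4$.

Our two letters are $\op$ and $\cl$. A \emph{balanced} word is a sequence $w=\op w_1\cl\cdots\op w_k\cl$ of $k\ge0$ \emph{blocks} in which each $w_i$ is balanced. The \emph{depth} of a prefix is its number of opening brackets minus its number of closing brackets. The \emph{height} of a word is the largest depth of a prefix.

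\begin{myDef}
The \emph{value} of a balanced word is
\[
v(\op w_1\cl\cdots\op w_k\cl)=\Big(k+\prod_{i=1}^kv(w_i)\Big)\bmod2 .
\]
In particular, the empty word has value $1$.
\end{myDef}

A WA can compute this value with two registers per level of nesting. We must also make sure that it outputs $0$ or $1$ on words that are unbalanced or too deep.

\begin{prop}\label{prop:WA}
There is an integer WA of size $2d+3$, with weights in $\{-1,0,1\}$, that outputs $0$ or $1$ on every word and outputs $v(w)$ on every balanced word $w$ of height at most $d$.
\end{prop}

\begin{proof}
The registers form a list of pairs $(x_i,y_i)$ for $0\le i\le d+1$, all initially $(0,1)$. The last pair never changes, so it takes only one register. The output is $y_0$. For $1\le i\le d$, the updates are
\begin{align*}
\op:\quad&(x_0,y_0)\leftarrow(x_0,y_0), &(x_i,y_i)&\leftarrow(x_{i-1},y_{i-1});\\
\cl:\quad&(x_0,y_0)\leftarrow(x_2+y_2-x_1,\;x_2+y_2-y_0), &(x_i,y_i)&\leftarrow(x_{i+1},y_{i+1}).
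\end{align*}
The map $z\mapsto x+y-z$ exchanges $x$ and $y$. Both letters therefore preserve the inclusions
\[
\{x_0,y_0\}\subseteq\{x_1,y_1\}\subseteq\dots\subseteq\{x_{d+1},y_{d+1}\}=\{0,1\},
\]
so the output is always $0$ or $1$.

Now run the same rules on an infinite list. After a depth-$j$ prefix of a balanced word, all pairs of index greater than $j$ equal $(0,1)$. The finite and infinite lists thus agree on balanced words of height at most $d$, and we may work with the infinite one.

We claim that a block $\op w\cl$ changes only the first pair $(x,y)$, as follows. It overwrites $y$ by $x$ if $v(w)=0$, and then applies $z\mapsto x_1+y_1-z$ to both entries.

Let $w=\op w_1\cl\cdots\op w_k\cl$ and use induction on length. After the opening bracket, the first two pairs both equal $(x,y)$. Let $\tau$ exchange $x$ and $y$. By induction, after $w$ the register $y_0$ holds $\tau^k(y)$ if all $v(w_i)=1$, and $\tau^k(x)$ otherwise. That is, it holds $y$ if $v(w)=1$ and $x$ if $v(w)=0$. The closing bracket now gives the claim.

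The initial list also begins with two equal pairs, namely $(0,1)$. The same calculation shows that the output on $w$ is $v(w)$.
\end{proof}

Let $L_d$ be the language of this WA. For the lower bound, fix an NFA with $s$ states. Let $t_0$ be the empty word and $t_{j+1}=(\op t_j\cl)^{2s}$. Then $t_j$ has height $j$ and value $1$.

\begin{myDef}
A pair of states $(p,q)$ is \emph{$j$-sound} if every balanced word of height at most $j$ that labels a path from $p$ to $q$ has value $1$.
\end{myDef}

\begin{prop}\label{prop:double}
If $(p,q)$ is $j$-sound, then every path from $p$ to $q$ labelled $t_j$ visits at least $2^j$ distinct states at depth $j$.
\end{prop}

\begin{proof}
The case $j=0$ is immediate. Let $(p,q)$ be $(j+1)$-sound and take a path from $p$ to $q$ labelled $t_{j+1}$.

In each of its $2s$ blocks, the states before and after $t_j$ form a $j$-sound pair. Otherwise we could substitute a word of value $0$ and height at most $j$ there, and the whole word would get value $0$. By induction, each block contributes at least $2^j$ states at depth $j+1$.

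Two of the states reached after $0,2,\dots,2s$ blocks coincide. So the path contains a cycle of $m$ blocks, with $m\ge2$ even. We show that the first two blocks of this cycle share no state at depth $j+1$, which finishes the proof.

Suppose that they share one, and cut out the part between the two visits. This fuses the two blocks into a single block $\op w\cl$, where $w$ is balanced of height at most $j$. We obtain a new cycle with an odd number $m-1$ of blocks.

If $v(w)=1$, insert the new cycle once into the original path. The resulting word has an odd number of blocks, all with contents of value $1$. If $v(w)=0$, insert it twice. The resulting word has an even number of blocks, some with contents of value $0$. In both cases a word of value $0$ and height $j+1$ leads from $p$ to $q$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
In an NFA for $L_d$, the ends of an accepting path on $t_d$ form a $d$-sound pair, so Proposition~\ref{prop:double} applies.

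Appending the empty block $\op\cl$ flips the value of a balanced word. An NFA for the complement therefore accepts $t_d\op\cl$, and the states before and after $t_d$ on an accepting path again form a $d$-sound pair.
\end{proof}

\subsection{The exponent is optimal outside characteristic two}

\begin{thm}\label{thm:upper}
If $\operatorname{char}\F\ne2$ then $N_\F(n)\le\sqrt{n+1}\;2^{n/2}$.
\end{thm}

We determinize forwards and backwards and keep the smaller result. This idea comes from the complementation of unambiguous automata~\cite{JJS}, where Indzhev and Kiefer~\cite{IK} proved the same bound.

\begin{proof}
Take a smallest WA for the language. Let $X=\{\alpha^TM^w\}$ and $Y=\{M^w\omega\}$, with $w$ ranging over all words. Both sets span, since otherwise restricting to their span would give a smaller WA. So they form a binary pair of dimension at most $n$.

The set $X$ is the state set of a deterministic automaton for the language. The set $Y$ is the state set of an NFA for it: the letter $\sigma$ leads from $M^\sigma y$ to $y$, the start states are those with $\alpha^Ty=1$, and the final state is $\omega$. Proposition~\ref{prop:pair} bounds the smaller of $|X|$ and $|Y|$.
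\end{proof}

\subsection{The exact gap in characteristic two}

\begin{thm}\label{thm:two}
If $\operatorname{char}\F=2$ then $N_\F(n)=2^n-1$ for all $n\ge1$.
\end{thm}

The witnesses are the unary shift register languages of~\cite{AAF}. We only have to remove the assumption that $2^n-1$ is prime.

\begin{proof}
By Lemma~\ref{lem:cube}, the set $X$ above has at most $2^n-1$ nonzero members, and an NFA can omit the zero vector.

For the lower bound, let $\theta$ generate the multiplicative group of the field with $2^n$ elements, and let $\mathrm{Tr}$ be the trace to $\Z_2$. Multiplication by $\theta$ gives a WA of size $n$ over $\Z_2$ for the infinite language $\{a^k:\mathrm{Tr}(\theta^k)=1\}$.

An NFA for it with fewer than $2^n-1$ states has an accepting path through a cycle of length $m$, with $0<m<2^n-1$. So for some $k$ we have $\mathrm{Tr}(\theta^{k+jm})=1$ for all $j\ge0$. Summing over $0\le j<2^n-1$ gives $1$. But $\theta^m\ne1$, so the geometric sum $\sum_j\theta^{k+jm}$ is zero, a contradiction.
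\end{proof}

\section{Size of two-way NFAs and WAs}\label{sec:twoway}

\begin{thm}\label{thm:twoway}
For every $d\ge1$, there is a binary language $K_d$ that is recognized by an integer WA of size $O(d)$, and such that every 2NFA for $K_d$ has at least $\frac14(117/116)^d-1$ states.
\end{thm}

We will measure how well a 2NFA tells an accepted word from a rejected one, and show that each level of nesting shrinks this measure by a constant factor.

Recurrent classes of idempotent diagrams, their rectangles, and the idea of counting lost classes under conjugation are taken from~\cite{OAI}. Lemma~\ref{lem:lost} adapts the rectangle and transport lemmas of that paper. Its transport and chain estimates each lose a factor of two, which our construction cannot afford. We therefore count the two directions of a class together, and prove the finer estimate in Lemma~\ref{lem:shrink}.

\subsection{The weighted automaton}

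Let $\Gamma$ consist of the two brackets and all partial maps from $\{1,2,3,4\}$ to itself. A word is \emph{well formed} if its brackets are balanced. Its \emph{action} is the left-to-right composition of its outermost maps and blocks. It is \emph{true} if its action fixes $1$, and \emph{false} otherwise. A block $\op w\cl$ acts as the transposition $(1\,2)$ if $w$ is true, and as the identity if $w$ is false.

\begin{prop}\label{prop:WA2}
There is an integer WA of size $4d+8$ that outputs $0$ or $1$ on every word over $\Gamma$. On well-formed words of height at most $d$, it outputs $1$ exactly on the true ones.
\end{prop}

\begin{proof}
Let $b_1,\dots,b_4$ be the unit vectors of $\Z^4$. Put $E=\{0,b_1,\dots,b_4\}$ and $\sg(z)=z_1-z_2$. The registers hold $z^0,\dots,z^{d+1}\in\Z^4$, all initially $b_1$. A partial map multiplies $z^0$ by its $0/1$ matrix. The brackets act by
\begin{align*}
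\op:\quad&z^0\leftarrow\sg(z^0)b_1, &z^i&\leftarrow z^{i-1}\ \ (1\le i\le d), &z^{d+1}&\leftarrow z^{d+1}+z^d_2(b_2-b_1);\\
\cl:\quad&z^0\leftarrow z^1+z^0_1(b_2-b_1), &z^i&\leftarrow z^{i+1}\ \ (1\le i<d), &z^d&\leftarrow\sg(z^{d+1})b_1.
\end{align*}

These rules preserve the conditions $z^{d+1}\in\{b_1,b_2\}$ and $z^i\in\sg(z^{i+1})E$ for $i\le d$. For $\op$, note that the new $\sg(z^{d+1})$ equals the old $\sg(z^d)$ whenever the latter is nonzero. For $\cl$, note that $z^0_1\in\{0,\sg(z^1)\}$, so the new $z^0$ is the old $z^1$ with its first two entries possibly exchanged.

Let $p_i=\sum_{j>i}z^j_2$. Downward induction from $i=d$ gives $p_i\in\{0,1\}$ and $\sg(z^{i+1})\in\{0,1-2p_i\}$. Indeed, if $z^i=(1-2p_i)b_2$ then $p_{i-1}=1-p_i$, and otherwise $p_{i-1}=p_i$. We take the output to be $p_0+z^0_1$, which lies in $\{p_0,1-p_0\}$.

At depth $j$ in a well-formed word of height at most $d$, we have $z^i=b_1$ for all $i>j$, so the shifts lose nothing. By induction on length, each well-formed factor multiplies $z^0$ by the matrix of its action and restores the other vectors. For a block $\op w\cl$ entered with $z^0=z$, this is because $z^0_1$ equals $\sg(z)$ after $w$ if $w$ is true, and $0$ otherwise. The claim about the output follows.
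\end{proof}

Encode $\Gamma$ by binary words of one fixed length, decoding spare codewords arbitrarily. Keep a copy of the registers for each proper prefix of a codeword, and output $0$ in the middle of a codeword. This gives an integer WA of size $O(d)$, and $K_d$ is its language. From now on we identify each letter of $\Gamma$ with its codeword.

\subsection{Diagrams corresponding to words}

Fix a 2NFA for $K_d$ with $s$ states. Add one state so that it accepts only at the right end-marker. Let $Q$ be the resulting state set and $V=Q\times\{+,-\}$. A \emph{node} $(q,+)$ or $(q,-)$ on a boundary between cells stands for crossing that boundary rightwards or leftwards in state $q$.

A \emph{diagram} is a reflexive and transitive relation on two copies of $V$, its left and right boundaries. To multiply diagrams, glue them in a row and take reachability among the outer nodes. This gives a finite semigroup $T$. The diagram of a nonempty word records the computations inside it, and we denote it by the word itself. If $t\subseteq f$ as diagrams and $t$ is accepted, then $f$ is accepted.

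\begin{myDef}
Let $\Delta(a,b)$ be the least number of rectangles $P\times P'\subseteq a$ that cover $a\setminus b$.
\end{myDef}

One rectangle per node gives $\Delta(a,b)\le4(s+1)$. We also have
\begin{equation}\label{eq:context}
\Delta(uau',ubu')\le\Delta(a,b).
\end{equation}
Indeed, the outer pairs joined by a path through a given rectangle of $a$ form a rectangle of $uau'$, and every pair of $uau'\setminus ubu'$ needs an edge of $a\setminus b$.

Fix an idempotent $e\in T$, and call a row of copies of $e$ a \emph{padding}. Multiplying out part of a row does not affect reachability between the remaining nodes. In particular, we may insert padding on either side of any element of the monoid $eTe$.

Consider a padding that is infinite in both directions. Call $x\in V$ \emph{recurrent in direction $+$} (or $-$) if a copy of $x$ reaches a copy further right (or left). Call $x$ and $y$ \emph{equivalent} if each has a copy that reaches a copy of the other. Suppose that $x$ is recurrent in some direction and that $y,y'$ are equivalent to $x$. Then every copy of $y$ reaches every copy of $y'$ further in that direction. This is clear for distant copies, and follows for all copies since $e^j=e$.

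\begin{myDef}
A \emph{class} of $e$ is an equivalence class of recurrent nodes. A \emph{lane} is a class together with a direction in which its nodes are recurrent.
\end{myDef}

If a class has two lanes, all copies of its nodes reach one another. A path that crosses a long padding, staying inside it, meets a lane with the direction of the crossing. To see this, apply the pigeonhole principle to its first visits to the inner boundaries.

Now place $a\in eTe$ between two infinite paddings. A $+$ lane \emph{enters} $a$ on the left and \emph{leaves} on the right, and a $-$ lane does the opposite.

\begin{myDef}
For lanes $\ell$ and $m$, write $\ell\ar{a}m$ if a node of $\ell$, on the side where $\ell$ enters, reaches a node of $m$, on the side where $m$ leaves. We say that $a$ \emph{keeps} $\ell$ if $\ell\ar{a}\ell$, and that it \emph{loses} $\ell$ otherwise.
\end{myDef}

An arrow between lanes of the same direction crosses $a$, and one between opposite directions turns back. By inserting padding and following the lanes, we can move the ends of an arrow to any nodes of the two classes, on any boundaries of the appropriate sides. Arrows can therefore be concatenated along a row of elements of $eTe$. In particular, a lane kept by $a$ and by $b$ is kept by $ab$.

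\begin{lem}\label{lem:lost}
For $a\in eTe$, the number of classes with a lane lost by $a$ is $\Delta(e,a)$.
\end{lem}

\begin{proof}
For each such class, pick a node $x$. In the row $e,e,e$, take a path between the copies of $x$ on the two inner boundaries, in the lost direction. It must use an edge of the middle factor that is not in $a$. If the edges for two classes lay in one rectangle contained in $e$, we could cross over between the two paths, and the classes would coincide. So each class needs its own rectangle.

Conversely, consider the row $e,e$ and the copy of a class $c$ on its middle boundary. Let $P_c$ be the set of outer nodes that reach this copy, and $P'_c$ the set of those reached from it. Inserting padding shows that $P_c\times P'_c\subseteq e$.

Let $(p,q)\in e\setminus a$. Since $a=eae$, the nodes $p$ and $q$ lie on opposite sides. Write $e$ as a long padding. A path from $p$ to $q$ then meets a lane $\ell$ with the direction of the crossing, so $(p,q)\in P_c\times P'_c$ for the class $c$ of $\ell$. If $a$ kept $\ell$, we would have $(p,q)\in eae=a$. Hence the rectangles of the classes with a lost lane cover $e\setminus a$.
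\end{proof}

A \emph{relabelling} is a permutation $\pi$ of the classes such that $c$ and $c\pi$ have lanes in the same directions. It acts on lanes by preserving direction. It \emph{carries $k$ to $k'$} if $\ell\ar{k}m$ always implies $\ell\pi\ar{k'}m\pi$.

\begin{lem}\label{lem:conj}
If $g$ is invertible in $eTe$, there is a relabelling that moves at most $\Delta(e,g)$ classes and carries every $k\in eTe$ to $g^{-1}kg$.
\end{lem}

\begin{proof}
Call the pairs of a diagram that lie within one boundary its \emph{returns}. The left returns of $ab$ include those of $a$, and its right returns include those of $b$. Hence $e$, $g$ and $g^{-1}$ have the same returns.

Every lane $\ell$ is kept by $gg^{-1}=e$. Put a long padding between $g$ and $g^{-1}$. The path for $\ell$ crosses this padding and meets a lane of the same direction, which we call $\ell\pi$. Excursions from the padding into either factor can be replaced by excursions into further padding, since the returns agree. Thus
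\begin{equation}\label{eq:pi}
\ell\ar{g}\ell\pi\ar{g^{-1}}\ell\ \text{ for a $+$ lane,}\qquad
\ell\ar{g^{-1}}\ell\pi\ar{g}\ell\ \text{ for a $-$ lane.}
\end{equation}
If $g$ keeps $\ell$ then so does $g^{-1}$, being a power of $g$, and we choose $\ell\pi=\ell$. Two lanes with the same image reach each other through $gg^{-1}=e$, so $\pi$ permutes the lanes.

Suppose that the two lanes of a class have images $(c',+)$ and $(c'',-)$. Then~\eqref{eq:pi} gives $(c',+)\ar{g^{-1}}(c'',-)$ and $(c'',-)\ar{g}(c',+)$. These arrows depend only on returns, so they also hold for $e$, and $c'=c''$. Thus $\pi$ permutes the classes with two lanes, and hence also those with one. It is a relabelling.

By Lemma~\ref{lem:lost}, it moves at most $\Delta(e,g)$ classes. Attaching arrows from~\eqref{eq:pi} to both ends of $\ell\ar{k}m$ gives $\ell\pi\ar{g^{-1}kg}m\pi$.
\end{proof}

\subsection{Comparing an idempotent with its conjugates}

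Let $k\in eTe$ be idempotent. For a class $c$ of $e$, let $\lambda(c)\subseteq\{+,-\}$ be the set of directions of its lanes that $k$ loses. Put $A=\{c:\lambda(c)\ne\emptyset\}$. Call the sets $\{+\}$ and $\{-\}$ \emph{opposite}.

\begin{lem}\label{lem:shrink}
Let a relabelling $\pi$ carry $k$ to $k'\in eTe$. Let $G$ be the set of classes that it moves, and $Z$ the set of classes $c$ for which $\lambda(c)$ and $\lambda(c\pi)$ are opposite. Then
\[
9\,\Delta(k,kk'k)\le3|A|+5|G|+|Z|.
\]
\end{lem}

\begin{proof}
Let $B=A\pi$ and $D=\{c\pi:\lambda(c)\not\subseteq\lambda(c\pi)\}$. Outside $B$, every lane is kept by $k'$. Outside $D$, every lane kept by $k$ is kept by $k'$. Also $D\subseteq B\cap G$ and $A\subseteq B\cup G$.

If $c\pi\in D$, then either $c\in Z$ or $|\lambda|$ falls from $c$ to $c\pi$. The changes in $|\lambda|$ sum to zero and have size at most two, so there are at most twice as many falls as rises. Hence $|D|\le|Z|+\frac23(|G|-|Z|)$.

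Give each class of $e$ one unit of \emph{weight} for each of $B$, $G$ and $D$ that contains it. The total weight is at most $(3|A|+5|G|+|Z|)/3$.

The idempotent $k$ has its own classes, which we call $k$-classes. A class of $e$ that meets a $k$-class lies inside it. To see this, insert long paddings of $e$ into the infinite row of $k$'s. Any boundary in a padding can serve as the boundary between two $k$'s. If $x$ reaches its copy in a neighbouring padding, then either end of this path can be extended to any other node of the $e$-class of $x$.

Define the weight of a $k$-class as the total weight of the classes inside it. By Lemma~\ref{lem:lost} applied to $k$, it is enough to show that $kk'k$ loses no direction of a $k$-class $\kappa$ of weight at most two. By symmetry, we treat direction $+$. From here on, lanes are those of $e$. It suffices to find $+$ lanes $\ell,\ell'$ in $\kappa$ with $\ell\ar{kk'k}\ell'$.

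Classes in $D$ have weight three, so none lies in $\kappa$. If $k$ keeps a $+$ lane in $\kappa$, then so do $k'$ and $kk'k$, and we are done. So assume that $k$ loses all $+$ lanes in $\kappa$. Their classes lie in $A$ and have positive weight, so there are at most two of them.

Take $x\in\kappa$. In the padded row of $k$'s, take a path from $x$ at the left end of one padding to $x$ at the left end of the $J$th padding after it. Each complete crossing of a padding meets a lane of its direction. These lanes lie in $\kappa$, because the path extends at both ends through further copies of $x$. Between successive crossings the path uses only one copy of $k$ and the paddings next to it, so successive lanes are joined by arrows of $k$. The resulting walk has $J$ more occurrences of $+$ lanes than of $-$ lanes. Take $J$ larger than the number of lanes, and remove simple cycles from the walk until no lane repeats. One of the removed cycles has more $+$ lanes than $-$ lanes.

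This cycle cannot consist of $+$ lanes alone, or a power of $k$ would keep them. It therefore has the form
\[
\ell_1\ar{k}m\ar{k}\ell_2\ar{k}\ell_1,
\]
where $\ell_1,\ell_2$ are distinct $+$ lanes and $m$ is a $-$ lane.

If $m$ and $\ell_1$ shared a class, we could join $\ell_2\ar{k}\ell_1$ to $m\ar{k}\ell_2$ on the right of a single copy of $k$, so $k$ would keep $\ell_2$. If $m$ and $\ell_2$ shared a class, we could join $\ell_1\ar{k}m$ to $\ell_2\ar{k}\ell_1$ on the left, so $k$ would keep $\ell_1$. The three classes are thus distinct. Those of $\ell_1$ and $\ell_2$ have weight one, and that of $m$ has weight zero.

So $m$ is fixed by $\pi$ and kept by $k'$, while each $\ell_i$ is fixed by $\pi$ or kept by $k'$. Every arrow of $k$ between fixed lanes is also an arrow of $k'$. In the row $k,k',k$, cross the first factor by $\ell_2\ar{k}\ell_1$ and continue as follows:
\[
\begin{array}{ll}
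\text{both fixed:}&\ell_1\ar{k'}m\ar{k}\ell_2\ar{k'}\ell_1\ar{k}m\ar{k'}\ell_2,\\[2pt]
\ell_1\text{ fixed, }\ell_2\text{ kept:}&\ell_1\ar{k'}m\ar{k}\ell_2\ar{k'}\ell_2,\\[2pt]
\ell_1\text{ kept, }\ell_2\text{ fixed:}&\ell_1\ar{k'}\ell_1\ar{k}m\ar{k'}\ell_2,\\[2pt]
\text{both kept:}&\ell_1\ar{k'}\ell_1\ar{k}m\ar{k'}m\ar{k}\ell_2\ar{k'}\ell_2.
\end{array}
\]
Each route ends on $\ell_2$ between the second and third factors. Crossing the third factor gives $\ell_2\ar{kk'k}\ell_1$.
\end{proof}

\subsection{Induction on the height}

\begin{prop}\label{prop:step}
Let $t$ be true and $f$ be false, both nonempty and of height at most $j$. Then there are a true word $t'$ and a false word $f'$, both nonempty and of height at most $j+1$, with $\Delta(t',f')\le\frac{116}{117}\Delta(t,f)$.
\end{prop}

\begin{proof}
Put $r=\Delta(t,f)$. Let $\iota$ fix $1,2,3$ and be undefined at $4$. For $i\in\{2,3,4\}$, consider the word
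\[
W_i(x)=\iota\,(2\,i)\,\op x\cl\,(1\,2)\,(2\,i)\,\iota,
\]
where $(2\,2)$ is the identity. Then $W_i(t)$ acts as $\iota$, and $W_i(f)$ acts as $\iota(1\,i)\iota$.

We work in the finite semigroup of pairs (diagram, action) of nonempty well-formed words of height at most $j+1$. Let $S$ be the subsemigroup in which the action permutes $\{1,2,3\}$ and is undefined at $4$. Choose an idempotent $e$ in the minimal ideal of $S$. Its action is $\iota$. As in any finite semigroup, $eSe$ is then a group with identity $e$.

Let $a_i=(eW_i(t)e)^{-1}W_i(f)e$. Replacing $f$ by $t$ in this product gives $e$, so $\Delta(e,a_i)\le r$ by~\eqref{eq:context}. Let $k$ be an idempotent power of $a_4$. Its action fixes $2$ and $3$ and is undefined at $1$. It keeps every lane that $a_4$ keeps, so $|A|\le r$ by Lemma~\ref{lem:lost}.

The elements $g_1=a_2$, $g_2=a_3$ and $g_3=g_1g_2$ lie in the group $eSe$, and each sends $1$ to $2$ or $3$. Lemma~\ref{lem:conj} gives relabellings $\pi_1,\pi_2$ for $g_1,g_2$. Their product $\pi_3=\pi_1\pi_2$ carries $k$ to $g_3^{-1}kg_3$. Let $G_i$ and $Z_i$ be the sets of Lemma~\ref{lem:shrink} for $\pi_i$, and put $z=|Z_1|+|Z_2|$. Then $|G_1|,|G_2|\le r$. Since $Z_i\subseteq A\cap G_i$ and $G_3\subseteq G_1\cup G_2$,
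\[
|G_3|\le|A|+|G_1\setminus Z_1|+|G_2\setminus Z_2|\le3r-z.
\]
Among the three sets $\lambda(c),\lambda(c\pi_1),\lambda(c\pi_3)$, the number of opposite pairs is at most two thirds of the number of nonempty sets. Summing over $c$ gives $z+|Z_3|\le2|A|\le2r$.

Write $\Delta_i=\Delta(k,\,kg_i^{-1}kg_ik)$. Lemma~\ref{lem:shrink} gives
\[
9(\Delta_1+\Delta_2)\le16r+z,\qquad 9\Delta_3\le20r-6z.
\]
Hence $9(6\Delta_1+6\Delta_2+\Delta_3)\le116r$, and $\Delta_i\le116r/117$ for some $i$.

Let $p\in\{2,3\}$ be the image of $1$ under this $g_i$. Then $k$ fixes $p$, while $kg_i^{-1}kg_ik$ is undefined at $p$. Take words for these two elements and put the letter $(1\,p)$ on both sides of each. By~\eqref{eq:context}, the results are the required $t'$ and $f'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twoway}]
Start with the identity map and the empty map, as one-letter words, and apply Proposition~\ref{prop:step} $d$ times. We obtain $t\in K_d$ and $f\notin K_d$ with $\Delta(t,f)\le4(s+1)(116/117)^d$. Since $t$ is accepted and $f$ is not, $\Delta(t,f)\ge1$.
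\end{proof}

\section{Discussion and Conclusion}

The compactness found in~\cite{KP} holds over every field, and the field affects only the base of the exponential. That base is $2$ in characteristic two and $\sqrt2$ otherwise. The saving comes from subtraction. The positive weights of a WA with nonnegative real weights form an NFA for its language, so such a WA needs $2^d$ states for $L_d$, while allowing the weight $-1$ brings this down to $2d+3$.

For learning, this means that the algorithms of~\cite{BBBKV,KP} can be run over any field and still return a hypothesis of size $O(d)$ for $L_d$ or $K_d$. Any learner that returns an NFA needs exponential size for both languages. For $K_d$, so does any learner that returns a 2NFA.

Two gaps remain. The bounds in~\eqref{eq:other} differ by a factor of $4\sqrt{n+1}$, and we do not know which is closer to the truth. We have also not determined the best base for two-way automata, and we expect the one in Theorem~\ref{thm:twoway} to be far from optimal.

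\begin{thebibliography}{99}
\small
\bibitem{AAF} D. Angluin, T. Antonopoulos and D. Fisman. Strongly unambiguous B\"uchi automata are polynomially predictable with membership queries. In \emph{CSL}, 2020.

\bibitem{ABLV} M. Arenas, O. Broadrick, V. Liew and G. Van den Broeck. d-DNNF is not polynomially closed under negation. arXiv:2612.32138, 2026.

\bibitem{BBBKV} A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. \emph{Journal of the ACM}, 47(3), 2000.

\bibitem{GKY} M. G\"o\"os, S. Kiefer and W. Yuan. Lower bounds for unambiguous automata via communication complexity. In \emph{ICALP}, 2022. arXiv:2109.09155.

\bibitem{IK} E. Indzhev and S. Kiefer. On complementing unambiguous automata and graphs with many cliques and cocliques. arXiv:2105.07470, 2021.

\bibitem{JJS} J. Jir\'asek Jr., G. Jir\'askov\'a and J. \v{S}ebej. Operations on unambiguous finite automata. \emph{International Journal of Foundations of Computer Science}, 29(5), 2018.

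\bibitem{KP} A. Kaznatcheev and P. Panangaden. Weighted automata are compact and actively learnable. arXiv:2011.10498, 2020.

\bibitem{KWid} S. Kiefer and C. Widdershoven. Image-binary automata. arXiv:2109.01049, 2021.

\bibitem{KW} A. Kupavskii and S. Weltge. Binary scalar products. arXiv:2008.07153, 2020.

\bibitem{Lov} S. Lovett. Communication is bounded by root of rank. \emph{Journal of the ACM}, 63(1), 2016.

\bibitem{OAI} OpenAI. An exponential state lower bound for two-way nondeterministic complementation. Preprint, github.com/openai/math, September 2026.

\bibitem{Ras} M. Raskin. A superpolynomial lower bound for the size of non-deterministic complement of an unambiguous automaton. In \emph{ICALP}, 2018. arXiv:1711.03993.
\end{thebibliography}

\end{document}
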